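\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}

\title{Path stability in the optimization of hydropower operations:\\
counterexamples and a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hydroelectric power depends on flow and head through their product, so release
scheduling leads to nonlinear equality constraints. Baayen, Rauw and Piovesan
treat these by continuation from a linear model. Their main theorem asserts
that, under four assumptions, the resulting problem is \emph{zero-convex} and
\emph{path stable}. This paper shows that the second assertion is false, already
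for one reservoir and one time step. The theorem therefore has no proof at full
strength, and we give short proofs of two replacements. Under the original
assumptions and one more derivative, almost every linear perturbation of the
objective removes all bifurcations at a given barrier parameter. Under additional
physical assumptions, the entire conclusion holds and the solution is globally
optimal. The latter result covers the example problem of the original paper.
\end{abstract}

\section{Introduction}

Water released from a reservoir produces power, but it also lowers the head at
which further water is released. Scheduling models express this through the
relation
\begin{equation}\label{eq:power}
P=g\rho\,\eta\,Q\,\Delta H
\end{equation}
between generation $P$, turbine flow $Q$ and head difference $\Delta H$. Here
$g\rho$ is the specific weight of water and $\eta$ is the turbine efficiency.
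Baayen, Rauw and Piovesan \cite{BRP} deform a linear model into
Equation~\eqref{eq:power} and follow the solution of an interior point method
along the way. Their Theorem~1 claims that the deformation starts at a convex
problem and never meets a singular solution. Three questions arise: (I) whether
this is true, (II) for which reservoir systems it is true, and (III) what can be
guaranteed for the other systems.

The answer to (I) is negative. Theorem~\ref{thm:false} gives two counterexamples
with constant efficiency and a linear level-volume relation. In the second, the
path that starts at the linear model bifurcates for every small barrier
parameter. We know of no earlier counterexample. Our test for singularity, by
the Hessian on the tangent space, is classical \cite{PT}. It also appears as
Proposition~3.4 in the revised version of the shallow water paper \cite{BPV}, on
which \cite{BRP} and the mixed-integer extension \cite{BM} build.

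For (II), Theorem~\ref{thm:main} proves the full conclusion for cascades of
prismatic reservoirs with a common efficiency, nonincreasing prices and ample
generator capacity. Once $P$ is eliminated, the barrier problem turns out to be
strictly convex, and two elementary inequalities take the place of the block
matrix argument of \cite{BRP}. Concave programming models of hydropower go back
at least to \cite{DF}. Expressing revenue as a quadratic function of the volumes
and integrating by parts is a known device, which we recall from the
continuous-time work \cite{FRS}; Lemma~\ref{lem:revenue} is a discrete version.
Baayen and Postek \cite{BP} also obtain optimality guarantees by eliminating
constraints, for problems without bounds on the states.

For (III), Theorem~\ref{thm:generic} shows that bifurcations are absent for
generic linear costs, although turning points are not excluded. This is an
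application of the probability-one homotopy method of Chow, Mallet-Paret and
Yorke \cite{CMY}, with a linear perturbation of the objective as in \cite{Fuj}.

\section{Parametric programming with continuation}

For $\theta\in[0,1]$, consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^n} f(x,\theta)\quad\text{subject to}\quad
c(x,\theta)=0,\qquad \sigma_i(x)\ge0\quad(i=1,\dots,m).
\tag{$\mathcal P^\theta$}
\end{equation}
Each $\sigma_i$ is the slack of a lower or upper bound on one variable. Let $X$
be the set of feasible pairs $(x,\theta)$. The functions $f$ and $c$ are $C^2$
on an open neighborhood of $X$. A point is \emph{interior} if all slacks are
positive. For $\mu>0$, the barrier problem $(\mathcal P^\theta_\mu)$ minimizes
\[
f_\mu(x,\theta):=f(x,\theta)-\mu\sum_i\ln\sigma_i(x)
\]
over the feasible interior points. We write
\[
\mathcal L_\mu:=f_\mu+\lambda^Tc,\qquad
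F_\mu:=\begin{pmatrix}\nabla_x\mathcal L_\mu\\ c\end{pmatrix},\qquad
J:=\frac{\partial F_\mu}{\partial(x,\lambda)}
=\begin{pmatrix}W&B^T\\B&0\end{pmatrix},
\]
with $W=\nabla^2_{xx}\mathcal L_\mu$ and $B=\partial c/\partial x$. The next two
definitions are those of \cite{BRP}.

\begin{definition}
Problem \eqref{eq:problem} is \emph{zero-convex} if $f(\cdot,0)$ is convex and
$c(\cdot,0)$ is affine.
\end{definition}

\begin{definition}
A \emph{critical point} is a solution of $(\mathcal P^\theta_\mu)$, together with
its multipliers, at which $J$ is singular. Problem \eqref{eq:problem} is
\emph{path stable} if no choice of $\theta\in[0,1]$ and $\mu>0$ gives a critical
point.
\end{definition}

The word ``solution'' could mean a global minimizer, a local minimizer or a zero
of $F_\mu$. The choice does not affect our results: the counterexamples are
global minimizers, and the positive statements cover all zeros of $F_\mu$.

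\begin{lemma}\label{lem:kkt}
Suppose that $F_\mu(x,\lambda,\theta)=0$ and that $B$ has full row rank.
\begin{enumerate}
\item[(a)] If $x(s)$ is a feasible $C^2$ curve with $x(0)=x$ and $x'(0)=d$, then
$d^TWd=\frac{d^2}{ds^2}f_\mu(x(s),\theta)\big|_{s=0}$.
\item[(b)] If $d^TWd>0$ for all nonzero $d\in\ker B$, then $J$ is nonsingular.
\item[(c)] If $\ker B$ is spanned by one vector $d\neq0$ and $d^TWd=0$, then $J$
is singular.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Along the curve, $f_\mu=\mathcal L_\mu$. Differentiate twice and use
$\nabla_x\mathcal L_\mu=0$.

(b) If $Wd+B^T\nu=0$ and $Bd=0$, then $d^TWd=0$. Hence $d=0$, and $B^T\nu=0$
gives $\nu=0$.

(c) The vector $Wd$ is orthogonal to $\ker B$, so it equals $-B^T\nu$ for some
$\nu$. Then $(d,\nu)\in\ker J$.
\end{proof}

\section{Hydroelectric generation}

We recall the model of \cite{BRP}. A plant has a reservoir with volume $V$, level
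$H=\Gamma(V)$ and inflow $I$, and it discharges at a downstream level $D$. These
are called $V_u$, $H_u$, $Q_i$ and $H_d$ in \cite{BRP}. Both $I$ and $D$ may be
either prescribed data or variables. The initial volume $V_0$ is given. At each
time step $j=1,\dots,N$, every plant satisfies
\begin{align}
P_j&=g\rho\big[(1-\theta)\eta_0Q_j(\Delta H)_0
 +\theta\,\eta(\widetilde Q_j,V_j,\Delta H_j)\,\widetilde Q_j\Delta H_j\big],
 \tag{$c_1$}\label{c1}\\
H_j&=(1-\theta)(\alpha_\Gamma V_j+\beta_\Gamma)+\theta\,\Gamma(V_j),
 \tag{$c_2$}\label{c2}\\
(V_j-V_{j-1})/\Delta t&=I_j-Q_j,\tag{$c_3$}\label{c3}\\
\Delta H_j&=H_j-D_j,\tag{$c_4$}\label{c4}\\
Q_j&=\widetilde Q_j.\tag{$c_5$}\label{c5}
\end{align}
The components of $c$ are the left-hand sides minus the right-hand sides. The
constants $\eta_0$, $(\Delta H)_0$, $\alpha_\Gamma>0$ and $\beta_\Gamma$ specify
the linear model, and $\Gamma'>0$.

The variables $\widetilde Q$, $V$ and $\Delta H$ are called \emph{redundant}, and
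all others \emph{proper}. We also call every variable other than a generation $P$
\emph{hydraulic}, and collect the hydraulic variables in a vector $y$.

\section{Analysis of zero-convexity and path stability}

Theorem~1 of \cite{BRP} claims zero-convexity and path stability under the
following assumptions.

\begin{itemize}
\item[BND] A variable carries at least one bound if it is proper, and none if it
is redundant.
\item[OBJ] The objective is
$f_r(x_r,\theta)+\sum_k a_kx_k^2+\sum_l b_lx_l$, where $x_r$ denotes the
redundant variables, $f_r(\cdot,0)$ is convex, and $a_k\ge0$.
\item[LIN] Any constraint besides \eqref{c1}--\eqref{c5} is affine.
\item[IND] The matrix $B$ has full row rank at every feasible point.
\end{itemize}

We begin with the part of the claim that is correct.

\begin{lemma}\label{lem:strict}
Assume BND. At an interior point, the sum of the barrier terms of the hydraulic
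variables has positive second derivative in every nonzero direction
$d\in\ker B$.
\end{lemma}

\begin{proof}
The second derivative is $\mu\sum(\nabla\sigma_i^Td)^2/\sigma_i^2$, summed over
the hydraulic bounds. If it vanishes, so do the components of $d$ for all proper
hydraulic variables. The linearizations of \eqref{c2}, \eqref{c4} and \eqref{c5}
then force the components for $V$, $\Delta H$ and $\widetilde Q$ to vanish, and
that of \eqref{c1} does the same for $P$.
\end{proof}

\begin{proposition}\label{prop:zero}
Assume BND, OBJ, LIN and IND. Then the problem is zero-convex. For $\theta=0$ and
any $\mu>0$, the function $F_\mu$ has at most one zero, and $J$ is nonsingular
there.
\end{proposition}

\begin{proof}
At $\theta=0$ the objective is convex and the constraints are affine. Thus
$W=\nabla^2_{xx}f_\mu$, which is positive definite on $\ker B$ by
Lemma~\ref{lem:strict}. Strict convexity on the feasible interior makes $x$
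unique, IND makes $\lambda$ unique, and Lemma~\ref{lem:kkt}(b) applies.
\end{proof}

\begin{theorem}\label{thm:false}
Assumptions BND, OBJ, LIN and IND do not imply path stability. They hold in each
of the following single-reservoir problems.
\begin{enumerate}
\item[(a)] A problem of maximizing generation over one time step, with no
additional equality constraints, whose barrier problem at $\theta=\mu=1$ has a
unique global minimizer that is critical.
\item[(b)] A problem with two time steps and only nonnegativity bounds in which,
for every $\mu\in(0,1/13)$, the path of global minimizers starting at $\theta=0$
reaches a critical point at some $\theta^*\in(1/2,1)$. There it splits into two
global minimizers and a local maximizer.
\end{enumerate}
\end{theorem}

\begin{proof}
In both problems, take $\eta=\eta_0$ constant,
$g\rho\eta=\Delta t=(\Delta H)_0=1$, $\Gamma(V)=V$, $\alpha_\Gamma=1$,
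$\beta_\Gamma=0$, and prescribe $D=0$. Then \eqref{c2}, \eqref{c4} and \eqref{c5}
read $\Delta H=H=V$ and $\widetilde Q=Q$.

(a) Let $N=1$ and $V_0=2$, and prescribe $I=0$. Minimize $-P$ with the bounds
\[
0\le Q\le2,\qquad 0\le H\le2,\qquad 0\le P\le 5/4 .
\]
BND, OBJ and LIN are evident. Given $Q$, the five constraints determine
$\widetilde Q,V,H,\Delta H,P$ in turn, each with coefficient $\pm1$. Hence $B$
has a nonsingular triangular $5\times5$ submatrix at every point and for every
$\theta$. So IND holds and $\dim\ker B=1$.

Set $\theta=\mu=1$. The feasible interior points are given by
\[
Q=1+s,\qquad H=1-s,\qquad P=1-s^2,\qquad |s|<1 .
\]
On this curve, $f_\mu=\chi(s^2)$, where
\[
\chi(z)=z-1-3\ln(1-z)-\ln(\tfrac14+z).
\]
The function $\chi$ is strictly convex, and $\chi'(0)=1+3-4=0$. Therefore $s=0$
is the unique global minimizer, and it has multipliers by IND. The second
derivative of $\chi(s^2)$ at $s=0$ is $2\chi'(0)=0$. By Lemma~\ref{lem:kkt}(a)
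and (c), $J$ is singular.

(b) Let $N=2$ and $V_0=4/3$, and let the inflows be variables. Minimize
$\sum_j(\frac12Q_j^2-P_j)$ with the bounds $P_j,Q_j,H_j,I_j\ge0$. As additional
constraints, impose a linear release rule and a total release:
\[
Q_1=V_1,\qquad Q_2=V_2,\qquad Q_1+Q_2=2 .
\]
Again BND, OBJ and LIN are evident. Given $Q_1$, the constraints determine $Q_2$
and then $\widetilde Q_j,V_j,H_j,\Delta H_j,I_j,P_j$ in turn, each with
coefficient $\pm1$. As before, IND holds and $\dim\ker B=1$. The feasible
interior points are given, for $|s|<1/3$, by
\begin{align*}
Q_1=H_1&=1+s,& I_1&=\tfrac23(1+3s),& P_1&=(1+s)(1+\theta s),\\
Q_2=H_2&=1-s,& I_2&=1-3s,& P_2&=(1-s)(1-\theta s).
\end{align*}
Up to an additive constant, $f_\mu=\chi_\theta(s^2)$, where
\[
\chi_\theta(z)=(1-2\theta)z
-\mu\big[3\ln(1-z)+\ln(1-\theta^2z)+\ln(1-9z)\big].
\]
On $[0,1/9)$ we have $\chi_\theta''\ge81\mu$, and $\chi_\theta(z)\to\infty$ as
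$z\to1/9$. For $0<\mu<1/13$, the slope
\[
\chi_\theta'(0)=1-2\theta+\mu(12+\theta^2)
\]
decreases strictly in $\theta\in[0,1]$. It is positive at $\theta=1/2$ and
negative at $\theta=1$. Let $\theta^*$ be its zero.

For $\theta\le\theta^*$, the unique global minimizer is $s=0$. At $\theta^*$ it
is critical, exactly as in (a). For $\theta>\theta^*$, the point $s=0$ is a
strict local maximizer, and $\chi_\theta$ has a unique minimizer $z_\theta$, with
$0<z_\theta\le|\chi_\theta'(0)|/(81\mu)$. The two global minimizers
$s=\pm\sqrt{z_\theta}$ therefore tend to $0$ as $\theta\downarrow\theta^*$.
\end{proof}

\begin{remark}
Problem (a) can also be checked by substitution. Order the variables as
$(P,H,Q,\widetilde Q,V,\Delta H)$. The critical point is $x=(1,1,1,1,1,1)$ with
$\lambda=(-2,-2,-2,-2,2)$, and $J$ annihilates $(d,\nu)$ for
$d=(0,-1,1,1,-1,-1)$ and $\nu=(0,0,0,-2,-2)$. Since this happens at $\theta=1$,
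no other choice of linear model or deformation avoids it.
\end{remark}

\begin{remark}
The proof of Proposition~1 in \cite{BRP} uses the identity
$\rank(BA^{-1}B^T)=\rank B$ for a nonsingular triangular matrix $A$. This
identity holds for positive definite $A$, but not in general. For
$A=\operatorname{diag}(1,-1)$ and $B=(1\ \ 1)$, one has $BA^{-1}B^T=0$.
\end{remark}

We now recover path stability from additional assumptions. The index $k$ runs
over the plants.

\begin{itemize}
\item[NET] Each plant discharges either at a prescribed level or into the
reservoir of another plant, whose level is then its $D$. Each inflow is a
prescribed time series plus the releases into that reservoir.
\item[PRI] The reservoirs are prismatic, i.e., each $\Gamma$ is affine. All
plants have the same constant efficiency $\eta>0$.
\item[REV] The objective is $f_h(y,\theta)-R$, where $f_h(\cdot,\theta)$ is
convex for every $\theta$, and $R=\sum_j\pi_j\sum_kP_{k,j}$ is the revenue at
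prices $\pi_1\ge\dots\ge\pi_N\ge0$. The additional equality constraints involve
only $y$.
\item[CAP] Each $Q$ has a nonnegative lower bound, and each $P$ has a lower bound
$P_{\min}\ge0$. If $P$ also has an upper bound $P_{\max}>P_{\min}$, then the
constraints and bounds other than the upper bounds on generation already imply
$P\le(P_{\min}+P_{\max})/2$.
\end{itemize}

Fix $\theta$. Under LIN, PRI and REV, the equality constraints other than
\eqref{c1} confine $y$ to an affine space $E$. On $E$, Equation~\eqref{c1}
becomes
\begin{equation}\label{eq:product}
P=QG,\qquad
G:=g\rho\big[(1-\theta)\eta_0(\Delta H)_0+\theta\eta\,\Delta H\big].
\end{equation}
Each generation is thus a product of two affine functions of $y$.

\begin{lemma}\label{lem:revenue}
Assume LIN, NET, PRI and REV. Then $R$ is concave on $E$.
\end{lemma}

\begin{proof}
Move along a line in $E$, and denote derivatives by dots. By \eqref{c2},
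$\dot H_{k,j}=\alpha_k\dot V_{k,j}$ with $\alpha_k>0$. Put
$S_j=\sum_k\alpha_k\dot V_{k,j}^2\ge0$, and note that $S_0=0$. Using NET to
collect the terms that contain each level, and then using \eqref{c3}, we find
\[
\sum_k\dot Q_{k,j}(\dot H_{k,j}-\dot D_{k,j})
=\sum_k\dot H_{k,j}(\dot Q_{k,j}-\dot I_{k,j})
=-\sum_k\alpha_k\dot V_{k,j}\frac{\dot V_{k,j}-\dot V_{k,j-1}}{\Delta t}
\le-\frac{S_j-S_{j-1}}{2\Delta t}.
\]
The last step is the inequality $2v(v-w)\ge v^2-w^2$. With $\pi_{N+1}:=0$,
Equation~\eqref{eq:product} now gives
\[
\ddot R\le-\frac{g\rho\eta\theta}{\Delta t}\sum_{j=1}^N\pi_j(S_j-S_{j-1})
=-\frac{g\rho\eta\theta}{\Delta t}\sum_{j=1}^N(\pi_j-\pi_{j+1})S_j\le0.
\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:barrier}
Let $\psi(P)=-\ln(P-P_{\min})-\ln(P_{\max}-P)$, and let $P=QG$ with $Q$ and $G$
affine functions on a line. Then $\psi(P)$ has nonnegative second derivative
along the line wherever $0\le P_{\min}<P\le(P_{\min}+P_{\max})/2$. If the second
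logarithm is omitted, this holds wherever $0\le P_{\min}<P$.
\end{lemma}

\begin{proof}
Put $u=\dot Q/Q$ and $w=\dot G/G$. Then $\dot P=P(u+w)$ and
$\ddot P=P[(u+w)^2-u^2-w^2]$, so the second derivative equals
\[
P\,(P\psi''+\psi')\,(u+w)^2-P\,\psi'\,(u^2+w^2).
\]
In the stated range,
\[
\psi'=-\frac1{P-P_{\min}}+\frac1{P_{\max}-P}\le0,\qquad
P\psi''+\psi'=\frac{P_{\min}}{(P-P_{\min})^2}
+\frac{P_{\max}}{(P_{\max}-P)^2}\ge0 .
\]
Both inequalities remain true when the terms with $P_{\max}$ are omitted.
\end{proof}

\begin{theorem}\label{thm:main}
Assume BND, LIN, IND, NET, PRI, REV and CAP. Then the problem is zero-convex and
path stable. Moreover, for every $\theta\in[0,1]$ and $\mu>0$, the function
$F_\mu$ has at most one zero, and this zero gives the global minimizer of
$(\mathcal P^\theta_\mu)$.
\end{theorem}

\begin{proof}
At $\theta=0$ the objective is convex and the constraints are affine, which is
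zero-convexity.

Fix $\theta$ and $\mu$. Let $Y$ be the set of $y\in E$ that strictly satisfy the
hydraulic bounds and all the inequalities $QG>P_{\min}$. It is open in $E$. It is
also convex, because $Q>0$ and the last inequalities read $G>P_{\min}/Q$. By CAP,
the upper bounds on generation hold strictly on $Y$. Hence
Equation~\eqref{eq:product} identifies $Y$ with the set of feasible interior
points, and every nonzero $d\in\ker B$ is the velocity of the curve lying over a
nonconstant line in $Y$.

Along such a line, $f_\mu$ is the sum of four parts: $f_h$, $-R$, the barrier
terms of the generations, and the barrier terms of the hydraulic variables. The
first three have nonnegative second derivative, by REV, Lemma~\ref{lem:revenue}
and Lemma~\ref{lem:barrier}. The fourth has positive second derivative by
Lemma~\ref{lem:strict}. By Lemma~\ref{lem:kkt}(a) and (b), $J$ is nonsingular at
every zero of $F_\mu$.

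Finally, a zero of $F_\mu$ gives a stationary point of a strictly convex function
on $Y$. That point is the unique global minimizer, and IND determines its
multipliers.
\end{proof}

\begin{remark}
Neither CAP nor NET can simply be dropped. Problem (a) of
Theorem~\ref{thm:false} satisfies every assumption of Theorem~\ref{thm:main}
except CAP, and problem (b) satisfies every assumption except NET. On the other
hand, NET, the equality of the efficiencies and the ordering of the prices enter
only through Lemma~\ref{lem:revenue}. They may be replaced by a direct check that
the quadratic function $R$ is concave on $E$ for each $\theta$.
\end{remark}

\section{Solution algorithm}\label{sec:algorithm}

The algorithm of \cite{BRP} increases $\theta$ in small steps and restarts the
solver from the previous solution. Theorem~\ref{thm:main} supplies a path for it
to follow at each fixed $\mu$, provided that every feasible set is compact and
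contains an interior point. Indeed, $f_\mu$ then attains its minimum for every
$\theta$, so $F_\mu$ has exactly one zero. By the implicit function theorem, this
zero is a $C^1$ function of $\theta\in[0,1]$.

For general efficiencies, reservoir shapes and objectives, a weaker statement
holds. We use the parametrized Sard theorem \cite{CMY} in the following form. Let
$U\subset\mathbb R^q$ be open, and let $\Phi:\mathbb R^n\times U\to\mathbb R^p$
be $C^r$ with $r>\max(0,q-p)$. If the derivative of $\Phi$ is surjective at all
zeros of $\Phi$, then for almost every $b\in\mathbb R^n$ the derivative of
$\Phi(b,\cdot)$ is surjective at all zeros of $\Phi(b,\cdot)$.

\begin{theorem}\label{thm:generic}
Assume BND, OBJ, LIN and IND, let $f$ and $c$ be $C^3$, and fix $\mu>0$. Add
$b^Tx$ to the objective, and let $Z$ be the set of zeros $(x,\lambda,\theta)$ of
the resulting $F_\mu$ with $\theta\in[0,1]$. For almost every $b\in\mathbb R^n$:
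\begin{enumerate}
\item[(a)] The set $Z$ is a one-dimensional manifold, possibly empty, whose
boundary consists of its points with $\theta\in\{0,1\}$. In particular, no path
bifurcates.
\item[(b)] Suppose that $X$ is compact and contains a point with $\theta=0$.
Suppose also that at each point of $X$, some $d\in\ker B$ satisfies
$\nabla\sigma_i^Td>0$ for all active bounds. Then $Z$ has exactly one point with
$\theta=0$, and the component of that point is an arc ending at $\theta=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The derivative of $F_\mu$ with respect to $(b,x)$ is
$\left(\begin{smallmatrix}\mathrm{Id}&W\\0&B\end{smallmatrix}\right)$, which is
surjective at every zero by IND. Apply the parametrized Sard theorem once with
$\theta\in(0,1)$ as a variable, and once with $\theta=1$ fixed. For almost every
$b$, it follows that $Z$ is a one-dimensional manifold over $(0,1)$ and that $J$
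is nonsingular at the zeros with $\theta=1$. The perturbed objective satisfies
OBJ, so Proposition~\ref{prop:zero} gives nonsingularity at $\theta=0$. Near a
zero with $\theta\in\{0,1\}$, the set $Z$ is therefore a graph over $\theta$.

(b) We first show that $Z$ is compact. Take a sequence in $Z$, and pass to a
subsequence along which $(x,\theta)$ converges in $X$. With
$z_i=\mu/\sigma_i(x)$, every term satisfies
\[
\nabla_xf+b-\sum_iz_i\nabla\sigma_i+B^T\lambda=0 .
\]
If $(z,\lambda)$ were unbounded, we could divide by its norm and pass to a
nonzero limit $(\bar z,\bar\lambda)$ with
$\sum_i\bar z_i\nabla\sigma_i=B^T\bar\lambda$. Here $\bar z\ge0$ is supported on
the bounds that are active at the limit point. Taking the inner product with $d$
gives $\bar z=0$, and then IND gives $\bar\lambda=0$, a contradiction. So
$(z,\lambda)$ is bounded. The slacks thus stay away from zero, and a subsequence
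converges in $Z$.

At $\theta=0$ the constraints are affine, so a small step along $d$ from a
feasible point gives a feasible interior point. By compactness of $X$, the
barrier problem has a minimizer. By IND and Proposition~\ref{prop:zero}, $Z$ has
exactly one point with $\theta=0$. Its component is a compact connected
one-dimensional manifold with nonempty boundary, hence an arc with two distinct
endpoints. The other endpoint must have $\theta=1$.
\end{proof}

Theorem~\ref{thm:generic} is weaker than path stability. The parameter $\theta$
need not be monotone along the arc, so the arc should be traced by arclength.
Also, its endpoint is only guaranteed to be stationary.

\section{Example}

We return to the two-reservoir cascade in Section~6 of \cite{BRP}, which
maximizes total generation over $48$ hourly steps. Both reservoirs have constant
area $10^5$~m$^2$, and both efficiencies are $0.85$. The upstream inflow is
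$100$~m$^3$/s and the tailwater level is $800$~m. The levels start at $1005$~m
and $925$~m and are confined to $[1000,1030]$~m and $[900,930]$~m. Releases lie
in $[0,100]$~m$^3$/s and generations in $[0,1]$~GW. The heads in the linear model
are $80$~m and $125$~m.

BND, LIN, NET, PRI and REV hold by inspection, with $f_h=0$ and $\pi_j=1$. IND
holds because the releases determine all other variables through a triangular
system with nonzero diagonal. The level bounds keep both heads between $70$~m and
$130$~m, and the heads of the linear model lie in the same range. For every
$\theta$, the hydraulic bounds therefore imply
\[
0\le P\le 9.81\cdot1000\cdot0.85\cdot100\cdot130\ \mathrm W
<109\ \mathrm{MW}<\tfrac12P_{\max}.
\]
This verifies CAP, so the example is zero-convex and path stable by
Theorem~\ref{thm:main}.

Each feasible set is compact. A constant release of $99$~m$^3$/s from both plants
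raises the upper level by $1.728$~m in total and leaves the lower level
unchanged, so it gives an interior point for every $\theta$. By
Section~\ref{sec:algorithm}, for each $\mu>0$ the global minimizers form a single
$C^1$ path from $\theta=0$ to $\theta=1$.

Since the bounds on generation follow from the other bounds,
Lemma~\ref{lem:revenue} also shows that the problem without barrier terms
maximizes a concave quadratic function over a polytope. Every local optimum of
this example is thus a global one.

\section{Conclusions}

The assumptions of \cite{BRP} give zero-convexity and a nonsingular starting
point, but they do not give path stability. Bifurcations can be removed by a
generic linear perturbation of the objective. Path stability itself holds for
prismatic cascades under the assumptions of Theorem~\ref{thm:main}, because
eliminating the generation variables leaves a strictly convex barrier problem.
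That theorem does not cover spillways, variable efficiencies, curved level-volume
relations or binding generator limits. For models with these features, path
stability has to be verified separately.

\end{document}
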